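\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}

\title{Parameter free Outlier Identification for Robust PCA\\ with Adversarial Outliers and $N^{r/n}$ Inliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the outlier model of robust PCA, one is given $N$ points in $\R^n$ and must find those that lie in an unknown subspace of dimension $r$. Methods based on the minimum angle need very few inliers, but they rely on the outliers being uniformly random. If the outliers are only known to be in general position, the benchmark for polynomial time is the guarantee of Hardt and Moitra, which requires more than $(r/n)N$ inliers. We prove that for uniform or Gaussian inliers the ratio $r/n$ can be moved into the exponent. For every fixed $\eta>0$ and every $N$ polynomial in $n$, $n^\eta\max\{r,N^{r/n}\}$ inliers suffice for exact outlier identification in polynomial time, even when an adversary places the outliers in general position after seeing the inliers. The algorithm is parameter free and never returns a wrong answer. We also give guarantees without general position, and in Gaussian noise of unknown variance.
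\end{abstract}

\section{Introduction}
Principal component analysis (PCA) fits a subspace to data, and a few bad observations can ruin the fit. In the outlier model of robust PCA, $N_\cI$ of the $N$ given points in $\R^n$ lie in an unknown subspace of dimension $r$. The task is to tell these inliers from the other points, the outliers; see \cite{survey} for a survey. Menon and Kalyani \cite{roma} proposed to do so using the smallest angle that a point makes with any other point. Their algorithm, ROMA, is parameter free: it is told neither $r$ nor $N_\cI$. Its analysis takes the outliers to be uniform on the sphere, and structured outliers are left as a problem for further work.

A rough calculation shows how strong the minimum angle can be. The nearest of $N$ uniform points makes an angle with $\cos^2\phi\approx(2\log N)/n$. An inlier and the nearest other inlier have $\cos^2\phi\approx(2\log N_\cI)/r$. So the nearest neighbor of an inlier should be an inlier as soon as
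\begin{equation}\label{eheur}
N_\cI>N^{r/n}.
\end{equation}
Structured outliers destroy this reasoning. They can form clusters, surround each inlier with near copies, or approach the subspace at many different scales. When they are only assumed to be in general position, the algorithm of Hardt and Moitra \cite{hm} needs
\begin{equation}\label{ehm}
N_\cI>(r/n)N.
\end{equation}
We show that, up to a factor $n^\eta$ and the obvious requirement $N_\cI\ge r$, condition (\ref{eheur}) is enough against such outliers too.

\subsection{Related work}
For uniformly random outliers, the largest inner product is analyzed in \cite{hb} when $r$ is at most of order $n/\log N$, and sums of coherences are analyzed in \cite{cop}. Soltanolkotabi and Cand\`es \cite[Theorem 1.3]{sc} obtained the first condition of the shape (\ref{eheur}) that we know. Their $\ell_1$ method succeeds when $N_\cI/r>(N/n)^{cr/n}$, with $c=16\pi e^2\approx371$ for large $N_\cI/r$. The sequel \cite{roma2} to \cite{roma} treats a class of structured outliers.

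For points in general position, (\ref{ehm}) is also the threshold of Tyler's M-estimator \cite{zhang,lz}. Hardt and Moitra give evidence, from small set expansion, that this threshold cannot be passed on worst case data. Their hard instances have sparse inliers, so they do not conflict with our result. If the outliers are randomly perturbed, tensor powers reach an inlier fraction of order $(r/n)^t$ in time $n^{O(t)}$ \cite{bcpv}. For fixed $r/n$ and polynomial time this is still a constant fraction. For bounded $r$ one can simply search over all sets of $r+1$ points, as in \cite{jv}.

Gaussian inliers among arbitrary outliers are studied in list decodable learning \cite{ry,bk,ik,dklpp}. The accurate algorithms in \cite{bk,ik} have a running time exponent that grows polynomially with $N/N_\cI$. The fixed polynomial time algorithm of \cite[Theorem 1.4]{bk} uses at least $N^{15/16}$ inliers. It estimates the projector with Frobenius error $O(N/N_\cI)$, which says nothing once $N_\cI/N<n^{-1/2}$. The error in \cite{dklpp} is also polynomial in $N/N_\cI$.

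Our algorithm borrows several ideas. The alternative between a heavy subspace and the radial isotropic position of Forster \cite{forster} is used for this problem in \cite{hm}, and our last step comes from that paper. Splitting the data along a polynomial on which the inliers concentrate is the idea of the multifilter \cite{dks,dklpp}. Guessing a few members of a hidden set and intersecting their neighborhoods is used for densest subgraph in \cite{bccfv}, whose log-density threshold is the graph analogue of (\ref{eheur}).

\subsection{Motivation and proposed approach}
A method that is not told $r$ or $N_\cI$, but depends on the exact law of the outliers, still assumes something that a user rarely knows. Our aim is to remove this assumption and keep the small number of inliers that angles allow. We keep the inlier model of \cite{roma} and hand the outliers to an adversary. The contributions are:
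\begin{itemize}
\item[i] For adversarial outliers in general position and $N\le n^C$, a parameter free algorithm identifies every point correctly in polynomial time whenever $N_\cI\ge n^\eta\max\{r,N^{r/n}\}$. Here $\eta>0$ and $C$ are arbitrary constants. This is the main result, Theorem \ref{texact}.
\item[ii] With no assumption at all on the outliers, it produces a polynomial list of subspaces. One of them contains the true subspace and has dimension at most about $r\log N/\log N_\cI$ (Theorem \ref{tlist} gives the precise conditions).
\item[iii] In Gaussian noise of any variance, it produces a list that includes a subspace of linear codimension whose distance from the inliers is of the order of the noise (Theorem \ref{tnoise}).
\end{itemize}
The exponent in the running time is large. These are results about what polynomial time can do, and the algorithm is not meant for practical use.

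\section{Problem setup and notations}
The data are nonzero vectors $\mathbf m_1,\dots,\mathbf m_N\in\R^n$. The index set of the inliers is $\cI$, and we write $k=N_\cI=|\cI|$.

\begin{Assumption}\label{ain}
The subspace $\cU$ is the range of a fixed $n\times r$ matrix $L$ of rank $r$. For $i\in\cI$ we have $\mathbf m_i=s_iLg_i$, where the $g_i$ are independent standard Gaussian vectors in $\R^r$. The nonzero scalars $s_i$, the outliers and the order of the points are chosen by an adversary who knows $L$ and all the $g_i$.
\end{Assumption}
If $L$ has orthonormal columns and $s_i=1/\|g_i\|$, the inliers are uniform on the unit sphere of $\cU$, as in \cite{roma}. Exact identification needs some further condition, since the outliers could otherwise form a second subspace. We use the general position condition of \cite{hm}, and only in Theorem \ref{texact}.

\begin{Assumption}\label{agp}
We have $r<n$, and every set of at most $n$ data points, of which at most $r$ are inliers, is linearly independent.
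\end{Assumption}
This condition is not quantitative. In particular, outliers may be arbitrarily close to $\cU$ and to each other.

The algorithm works with images $x_i=G\mathbf m_i\in\R^d$, where $d\le n$ and $G$ is a $d\times n$ standard Gaussian matrix. For an index set $T$, let $\rk T$ be the rank of $(x_i)_{i\in T}$. Almost surely, for every $T$, it is the smaller of $d$ and the rank of $(\mathbf m_i)_{i\in T}$. We assume this throughout.

\begin{definition}
For an invertible $d\times d$ matrix $A$ and all $i,j\le N$, the normalized points, acute angles and centered coherences are
\[
y_i=\frac{Ax_i}{\|Ax_i\|},\qquad \phi_{ij}=\cos^{-1}|y_i^Ty_j|,\qquad h_{ij}=d\cos^2\phi_{ij}-1 .
\]
\end{definition}

\begin{definition}
Let $S$ be an index set. The pair $(S,A)$ is \emph{isotropic} if $\|d\,\E_{i\in S}\,y_iy_i^T-I\|\le1/d$. Its \emph{irregularity} is
\[
\Delta=\max_{f\in[-1,1]^S}\E_{i,j\in S}\,f_if_jh_{ij}.
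\]
\end{definition}
The matrix $(h_{ij})$ is the Gram matrix of the matrices $(dy_iy_i^T-I)/\sqrt d$. It is therefore positive semidefinite, and the maximum is attained at a sign vector.

\begin{definition}[Exact recovery property \cite{roma}]
An algorithm has ERP($\alpha$) if its estimate $\hat\cI$ equals $\cI$ with probability at least $1-\alpha$.
\end{definition}

\textbf{Other notations}: $\E_{i\in S}$ is the average over a finite set $S$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $g$ and $\xi$ denote a standard Gaussian vector in $\R^r$ and a standard Gaussian scalar. Running times count exact operations on real numbers.

\section{Algorithm and features}
We use two known subroutines.

\begin{lemma}[{Dadush and Ramachandran \cite[Theorem 2.4]{dr}}]\label{lscale}
Given nonzero vectors $(x_i)_{i\in S}$ in $\R^d$ with $|S|>d$, one can find in polynomial time either a set $T\subseteq S$ with $\rk T<d|T|/|S|$, or a matrix $A$ such that $(S,A)$ is isotropic.
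\end{lemma}
This is their frame scaling theorem with marginals $d/|S|$ and precision $1/(dN)$. If the vectors do not span $\R^d$, take $T=S$.

\begin{lemma}[Nesterov \cite{nesterov}]\label{lsdp}
One can find in expected polynomial time a vector $f\in\{\pm1\}^S$ with $\E_{i,j\in S}f_if_jh_{ij}\ge\Delta/2$.
\end{lemma}
Indeed, for a positive semidefinite form, hyperplane rounding gives on average at least $2/\pi$ of the value of the semidefinite relaxation. One repeats the rounding until it gives half of a close upper bound on that value.

\subsection{Basic principle and description}
A linear change of coordinates does not alter the problem, so we measure angles in isotropic position. There $h_{ij}$ has average nearly zero, whereas between inliers its average is at least about $d/r-1$. We then alternate two operations.

If the irregularity is large, a signed coherence score varies over the data. Unless the inliers are already unusually coherent, it is almost constant on them. Cutting at a random level of this score rarely separates inliers. We do not know which side holds them, but the sides are disjoint, so exploring both is cheap. This is Algorithm \ref{asplit}.

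When splitting is no longer safe, we guess a few inliers, called anchors, and collect the points that make a small angle with all of them. This is where (\ref{eheur}) enters. Most of the collected points may be outliers. However, each of them is more coherent with the inliers than an average point is, and this is all that we need. A linear program combines them into a score that nearly vanishes on most of the data and stays away from zero on the inliers. This is Algorithm \ref{atrial}.

\begin{algorithm}[h]
\caption{\textsc{Split}$(S)$}\label{asplit}
\begin{algorithmic}[1]
\State If $|S|\le d$, return. Otherwise apply Lemma \ref{lscale} to $S$.
\If{it returns a set $T$}
\State Add to $T$ every $i\in S$ with $x_i$ in the span of $(x_j)_{j\in T}$.
\State \emph{Report} $T$ and call \textsc{Split}$(S\setminus T)$.
\Else
\State \emph{Store} the pair $(S,A)$. Get $f$ from Lemma \ref{lsdp} and put $q_i=\E_{j\in S}f_jh_{ij}$ for $i\in S$.
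\State If $q$ is constant, return. Otherwise draw $\zeta$ uniformly between $\min q$ and $\max q$.
\State Call \textsc{Split}$(\{i\in S:q_i\le\zeta\})$ and \textsc{Split}$(\{i\in S:q_i>\zeta\})$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{One trial of Removal of Outliers by Splitting and Anchoring (ROSA)}\label{atrial}
\begin{algorithmic}[1]
\State Draw $d$ uniformly from $\{1,\dots,n\}$, draw $G$, and set $x_i=G\mathbf m_i$ and $S=\{1,\dots,N\}$.
\State Run \textsc{Split}$(S)$. If it stores no pair, stop. Otherwise let $(S,A)$ be a uniformly random pair stored in this run.
\State Draw $\ell\ge1$ with probability $2^{-\ell}$, anchors $a_1,\dots,a_\ell$ uniformly from $\{1,\dots,N\}$, and $N_1,N_2$ uniformly from $\{1,\dots,|S|\}$.
\State Let $Z$ consist of the $N_1$ indices $i\in S$ with the smallest $\max_{j\le\ell}\phi_{ia_j}$.
\State Find a probability vector $\pi$ on $Z$ that minimizes $\E_{i\in S}|w_i|$ to within $1/d$, where $w_i=\sum_{z\in Z}\pi_zh_{iz}$.
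\State Replace $S$ by its $N_2$ indices with the largest $|w_i|$.
\State With probability $1/2$ go to step 2, and otherwise stop.
\end{algorithmic}
\end{algorithm}

ROSA repeats independent trials until some set $T$ is reported. It keeps those $\mathbf m_i$, $i\in T$, that lie in the span of the other points of $T$. Their span is the estimate $\hat\cU$, and $\hat\cI=\{i:\mathbf m_i\in\hat\cU\}$.

\subsection{Feature - Parameter free}
The only input is the data. The algorithm is not given $r$, $k$, the inlier covariance or a confidence level. The constants $\eta$ and $C$ appear only in the analysis, where they bound the number of trials.

\subsection{Feature - Polynomial cost of a trial}
The nonempty sets visited in a run of \textsc{Split} are distinct, and any two are nested or disjoint. So there are at most $2N$ of them. Step 5 is a linear program, and a trial has at most two rounds on average. The expected cost of a trial is thus a fixed polynomial in $N$ and $n$.

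\section{Theoretical analysis of ROSA}
This section establishes the following points:
\begin{itemize}
\item[i] Splitting reaches a set on which anchors work, and loses few inliers on the way.
\item[ii] Suitable anchors shrink that set by a power of $d$, again losing few inliers.
\item[iii] A bounded number of such rounds exposes the subspace.
\item[iv] The same argument gives an approximate subspace when there is noise.
\end{itemize}

Fix $\eta\in(0,1]$ and $C\ge1$. Up to the end of Theorem \ref{tcore}, we condition on step 1 of a trial and suppose that, for some $\kappa\in(0,1]$,
\begin{equation}\label{estand}
r\le d,\qquad N\le d^C,\qquad k\ge d^\eta\max\{d,N^\kappa\}.
\end{equation}
We take $d$ large in terms of $\eta$ and $C$, and constants in $O(\cdot)$ depend only on these two numbers. Put
\[
K=d^{\eta/200},\qquad \delta=K^{-50},\qquad \ell_0=\lceil\log N/\log K\rceil+1 .
\]
Then $d\ge K^{200}$, $KN\le K^{\ell_0}\le K^2N$ and $\ell_0\le2+200C/\eta$.

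The coordinates that the algorithm visits depend on the inliers and on the adversary. We therefore begin with properties of the $g_i$ that hold in all coordinates at once.

\begin{lemma}\label{lreg}
With probability at least $1-e^{-d/2}$, any $r$ of the $g_i$ are linearly independent and the following hold.
\begin{itemize}
\item[(a)] For every symmetric $W$ and real $t$,
\[
\big|\E_{i\in\cI}|g_i^TWg_i-t|-\E|g^TWg-t|\big|\le\delta(\|W\|_*+|t|).
\]
\item[(b)] For every intersection $H$ of two closed halfspaces, the fraction of the $g_i$ in $H$ is within $\delta$ of $\Pp(g\in H)$.
\item[(c)] For every $W\succeq0$ with $\tr W=1$ and $\|W\|\le d^{-1/2}$, one can delete at most $\delta k$ inliers so that $|g_i^TWg_j|\le1/K$ for all remaining $i\ne j$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{appreg}.
\end{proof}

We call the inliers \emph{regular} on this event, and assume regularity up to the end of Theorem \ref{tcore}. Since $g^TWg$ has variance $2\|W\|_F^2$, part (a) gives
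\begin{equation}\label{econc}
\E_{i\in\cI}|g_i^TWg_i-\tr W|\le\sqrt2\,\|W\|_F+2\delta\|W\|_* .
\end{equation}

\begin{lemma}\label{lanti}
Let $\Gamma\succeq0$ have trace $1$, and let $W$ be symmetric with $0<\|W\|_*\le3K|\tr W|$. Then all but $O(k/K)$ inliers satisfy
$|g_i^TWg_i|>K^{-3}|\tr W|\,g_i^T\Gamma g_i$.
\end{lemma}
\begin{proof}
See Appendix \ref{appanti}.
\end{proof}

\subsection{Why does splitting spare the inliers?}
For an isotropic pair $(S,A)$ define
\[
F=\frac{AGL}{\|AGL\|_F},\qquad \Gamma=F^TF,\qquad v=\|\Gamma\|_F^2,\qquad b_i=d\,\|F^Ty_i\|^2 .
\]
These quantities are unknown to the algorithm. We have $\tr\Gamma=1$, and $y_a=\pm Fg_a/\|Fg_a\|$ for $a\in\cI$. Write $F^Ty_i=\sqrt{b_i/d}\;e_i$ with $\|e_i\|=1$. Then
\begin{equation}\label{ecos}
d\cos^2\phi_{ia}=b_i\,\frac{(e_i^Tg_a)^2}{g_a^T\Gamma g_a}\qquad(i\le N,\ a\in\cI),
\end{equation}
so $b_i$ measures how coherent point $i$ is with the inliers.

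\begin{lemma}\label{lscore}
Let $(S,A)$ be isotropic with $v<K^8/d$. For $f\in[-1,1]^S$ put $q_i^f=\E_{j\in S}f_jh_{ij}$ and $\mu^f=\E_{j\in S}f_j(b_j-1)$. Then
\[
\E_{i\in\cI}|q_i^f-\mu^f|\le18\delta,\qquad |\mu^f|\le K^4\sqrt\Delta .
\]
\end{lemma}
\begin{proof}
Let $B=\E_{j\in S}f_j(dy_jy_j^T-I)$ and $W=F^TBF$. Then $q_i^f=y_i^TBy_i$ and $\mu^f=\tr W$. Since $\|B\|_F^2=d\,\E_{i,j\in S}f_if_jh_{ij}\le d\Delta$, we get $|\mu^f|\le\|B\|_F\|FF^T\|_F\le\sqrt{d\Delta v}$. This is the second claim.

Isotropy gives $\|B\|\le3$, so $\|W\|_F\le3\sqrt v$ and $\|W\|_*\le3$. For an inlier, $g_i^TWg_i=q_i^f\,g_i^T\Gamma g_i$, and hence
\[
|q_i^f-\mu^f|\le3\,|g_i^T\Gamma g_i-1|+|g_i^TWg_i-\tr W| .
\]
As $\sqrt{2v}\le\delta$, inequality (\ref{econc}) bounds the average of each of the two terms by $9\delta$.
\end{proof}

Call an isotropic pair \emph{terminal} if $v\ge K^8/d$ or $\Delta\le K^{-38}$.

\begin{lemma}\label{lsplit}
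Let $S_0$ contain at least $3k/4$ inliers. With probability at least $1/2$, \textsc{Split}$(S_0)$ either reports a set, or stores a terminal pair with a set, that contains all but $k/K$ of these inliers.
\end{lemma}
\begin{proof}
We follow one path through the recursion, starting from $S_0$. We abandon the path if its current set $S$ has at most $d$ inliers. Otherwise there are two cases.

Suppose a set $T$ is reported. If $T$ has at least $r$ inliers, then its span contains $G\cU$. So $T$ contains every inlier of $S$, and the path ends. If not, the inliers of $T$ are linearly independent. We move to the nonempty set $S'=S\setminus T$, and the number of inliers lost is at most
\[
\rk T<d\,|T|/|S|\le d\log(|S|/|S'|).
\]

Suppose a pair $(S,A)$ is stored. If it is terminal, the path ends. If not, $v<K^8/d$ and $\Delta>K^{-38}$. Isotropy gives $|\E_{i\in S}q_i|\le1/d$. So for every real $\mu$,
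\[
\Delta/2\le\E_{i\in S}f_iq_i\le\E_{i\in S}|q_i-\mu|+|\mu|\le2\,\E_{i\in S}|q_i-\mu|+1/d .
\]
Thus $\E_{i\in S}|q_i-\mu|\ge K^{-38}/5$, and in particular $q$ is not constant. Let $\mu$ be the point of $[\min q,\max q]$ nearest to $\mu^f$, and let $D$ be the length of this interval. We move to the part $S'$ on the same side of $\zeta$ as $\mu$, which is nonempty. An index $i\in S$ is dropped with probability $|q_i-\mu|/D\le|q_i-\mu^f|/D$. By Lemma \ref{lscore}, the expected number of inliers lost is at most $18\delta k/D$. On the other hand,
\[
\E\log(|S|/|S'|)\ge\E\,(1-|S'|/|S|)\ge K^{-38}/(5D).
\]

In both cases, given the past, the expected loss of inliers is at most $d+90K^{-12}k$ times the expected decrease of $\log|S|$. The total decrease is at most $\log N$. So the expected total loss is at most $(d+90K^{-12}k)\log N\le k/(2K)$. By Markov's inequality, the loss is at most $k/K$ with probability at least $1/2$. In that event the path is not abandoned.
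\end{proof}

\subsection{Why do a few anchors suffice?}
Call an isotropic pair \emph{balanced} if, for every $j\le r$, the $j$ largest eigenvalues of $\Gamma$ sum to at most $\sqrt{j/(\kappa d)}+1/K$. Informally, the inliers then occupy at least $\kappa d$ dimensions. In the noiseless case we will choose $\kappa$ so that this cannot happen.

\begin{lemma}\label{lanchor}
Let $(S,A)$ be terminal and not balanced, and let $S$ contain at least $k/2$ inliers. There is an outcome of step 3, with $\ell\le\ell_0$, for which steps 4 to 6 leave a set of size at most $|S|/K$ that contains all but $O(k/K)$ inliers of $S$.
\end{lemma}
\begin{proof}
\emph{Part 1: what is needed from $\pi$.} Put $\beta=\sum_z\pi_zb_z$. We claim that it is enough to arrange
\begin{equation}\label{egoal}
\beta\ge1+1/K\qquad\text{and}\qquad \E_{i\in S}|w_i|\le K^{-4}(\beta-1).
\end{equation}
Let $W=F^T(d\sum_z\pi_zy_zy_z^T-I)F$. Then $\tr W=\beta-1$ and $\|W\|_*\le\beta+1\le3K(\beta-1)$. An inlier has $w_i=g_i^TWg_i/g_i^T\Gamma g_i$. By Lemma \ref{lanti}, the set $\{i\in S:|w_i|>K^{-3}(\beta-1)\}$ misses only $O(k/K)$ inliers of $S$. By (\ref{egoal}) and Markov's inequality, its size is at most $|S|/K$. Take $N_2$ to be this size. Here we fix a deterministic solver for step 5, so that $\pi$ is determined by $(S,A)$ and $Z$.

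\emph{Part 2: the case $v\ge K^8/d$.} An inlier $a$ has $b_a=d\,g_a^T\Gamma^2g_a/g_a^T\Gamma g_a$. Lemma \ref{lanti} with $W=\Gamma^2$ gives an inlier $a\in S$ with $b_a\ge K^5$. Take it as the only anchor, with $N_1=1$. The single index $z\in Z$ has $y_z=\pm y_a$, so $\beta\ge K^5$. Isotropy gives $\E_{i\in S}|w_i|\le3$, and (\ref{egoal}) follows.

For the rest of the proof, $v<K^8/d$ and $\Delta\le K^{-38}$. Put $\epsilon=K^{-15}$. Lemma \ref{lscore} gives
\begin{equation}\label{equasi}
\E_{i\in S}|b_i-1|\le\epsilon,\qquad \sum_{z\in\cI}|\E_{i\in S}f_ih_{iz}|\le2\epsilon k\quad\text{for all }f\in[-1,1]^S .
\end{equation}
The first inequality is the bound on $\mu^f$ for $f_i=\operatorname{sign}(b_i-1)$.

\emph{Part 3: a large set of nearly orthogonal inliers.} Let $P$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $d^{-3/4}$, and put $v_0=\tr(P\Gamma^2)$. The other eigenvalues sum to at most $d^{3/4}v\le1/K$. So any $j$ eigenvalues sum to at most $\sqrt{jv_0}+1/K$. As the pair is not balanced,
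\begin{equation}\label{evz}
v_0>1/(\kappa d).
\end{equation}
Hence $W_0=P\Gamma^2/v_0$ has trace $1$, $\|W_0\|\le d^{-1/2}$ and $\|W_0\|_F\le d^{-1/4}\le\delta$.

Let $\cI_0$ be the set of inliers with $|g_a^T\Gamma g_a-1|\le1/K$. By (\ref{econc}), it misses at most $3\delta Kk$ inliers. By (\ref{econc}) for $W_0$ and Lemma \ref{lreg}(c), there is a set $J\subseteq\cI_0\cap S$ with $|J|\ge k/3$ such that
\[
|g_z^TW_0g_z-1|\le1/K,\qquad |g_z^TW_0g_{z'}|\le1/K\qquad(z\ne z'\text{ in }J).
\]
For $z\in J$ put $u_z=P\Gamma g_z$ and $u_z'=(I-P)\Gamma g_z$. These two vectors are orthogonal, and $u_z^Tu_{z'}=v_0\,g_z^TW_0g_{z'}$. So $\|u_z\|^2\ge(1-1/K)v_0$, and the cosine between $u_z$ and $u_{z'}$ is at most $2/K$ in absolute value for $z\ne z'$.

\emph{Part 4: random anchors collect many inliers.} For the sake of the argument, draw $a_1,\dots,a_{\ell_0}$ independently and uniformly from $\cI_0$. Let
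\[
\tau=2(1-3/K)\log K,\qquad Z=\{i\in S:\ d\cos^2\phi_{ia_j}\ge\tau\text{ for all }j\}.
\]
If $Z$ is nonempty, step 4 produces it with $N_1=|Z|$. By Lemma \ref{lreg}(b), for a uniform $a\in\cI_0$ and any intersection $H$ of two closed halfspaces,
\begin{equation}\label{ehalf}
|\Pp(g_a\in H)-\Pp(g\in H)|\le\delta+3\delta K\le K^{-48}.
\end{equation}
Put $t=\sqrt{2\kappa\log K}$ and $p=\Pp(\xi\ge t)$. The usual Gaussian tail estimate gives $p\ge K^{-\kappa}/\log K$. For $z\in J$ let
\[
H_z=\{g:\ u_z^Tg\ge t\|u_z\|,\ (u_z')^Tg\ge0\}.
\]
We claim that for $z\ne z'$ in $J$,
\begin{equation}\label{epair}
p/3\le\Pp(g_a\in H_z)\le2p,\qquad \Pp(g_a\in H_z\cap H_{z'})\le3p^2 .
\end{equation}
The Gaussian measure of $H_z$ lies between $p/2$ and $p$, so (\ref{ehalf}) gives the first part. For the second, keep only the constraints that involve $u_z$ and $u_{z'}$. Under the Gaussian law, they ask two standard normal variables, with correlation at most $2/K$ in absolute value, to be at least $t$. On $[-\log K,\log K]^2$ their joint density is $1+o(1)$ times the product density. The complement of this square has probability $o(p^2)$. So the Gaussian probability is at most $2p^2$, and (\ref{ehalf}) applies again.

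If $g_a\in H_z$, then $g_z^T\Gamma g_a\ge t\|u_z\|$, and (\ref{evz}) gives
\[
d\cos^2\phi_{za}=\frac{d\,(g_z^T\Gamma g_a)^2}{(g_z^T\Gamma g_z)(g_a^T\Gamma g_a)}\ge\frac{t^2}{\kappa}\cdot\frac{1-1/K}{(1+1/K)^2}\ge\tau .
\]
So $Y=\{z\in J:g_{a_j}\in H_z\text{ for all }j\}$ is a subset of $Z$. The hypothesis $k\ge d^\eta N^\kappa$ is used in the next line only:
\[
\lambda:=kp^{\ell_0}\ge k\,(K^2N)^{-\kappa}(\log K)^{-\ell_0}\ge K^{197}.
\]
By (\ref{epair}), $\E|Y|\ge3^{-\ell_0-1}\lambda$ and $\E|Y|^2\le3^{\ell_0}(\lambda^2+\lambda)$. The Paley--Zygmund inequality gives a constant $c=c(\eta,C)>0$ such that
\begin{equation}\label{epz}
\Pp(|Y|\ge c\lambda)\ge c .
\end{equation}

\emph{Part 5: all collected points have large $b_i$.} Let $b_i\le1+1/K$ and $a\in\cI_0$. By (\ref{ecos}), $d\cos^2\phi_{ia}\ge\tau$ implies $(e_i^Tg_a)^2\ge2(1-5/K)\log K$. By (\ref{ehalf}), this has probability at most $2K^{-1+5/K}+2K^{-48}\le3/K$. Therefore
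\begin{equation}\label{elow}
\Pp(\text{some }i\in Z\text{ has }b_i\le1+1/K)\le N(3/K)^{\ell_0}=O(1/K).
\end{equation}

\emph{Part 6: the linear program has a small value.} We test it on the uniform distribution on $Y$. Let $\bar h_{iz}=\min\{h_{iz},K\}$, which lies in $[-1,K]$. For $z\in J$, (\ref{ecos}) gives $0\le h_{iz}-\bar h_{iz}\le(2b_i(e_i^Tg_z)^2-K)_+$. For $x\ge0$ we have $(x-K)_+=(|x-K|+|x|-K)/2$. So Lemma \ref{lreg}(a), with $W=2b_ie_ie_i^T$, yields
\[
\frac1k\sum_{z\in J}(h_{iz}-\bar h_{iz})\le2|b_i-1|+\E(2\xi^2-K)_++\delta(2b_i+K).
\]
The middle term is exponentially small in $K$. Averaging over $i$ and using (\ref{equasi}),
\begin{equation}\label{etrunc}
\sum_{z\in J}\E_{i\in S}(h_{iz}-\bar h_{iz})\le3\epsilon k .
\end{equation}
With (\ref{equasi}), this shows that $\sum_{z\in J}|\E_{i\in S}f_i\bar h_{iz}|\le5\epsilon k$ for all $f\in[-1,1]^S$. Take $f_i=\bar h_{iz'}/K$ and sum over $z'\in J$ to get
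\[
\sum_{z,z'\in J}|\E_{i\in S}\,\bar h_{iz}\bar h_{iz'}|\le5\epsilon Kk^2 .
\]
Now average over the anchors, using (\ref{epair}) and treating $z=z'$ separately:
\[
\E\;\E_{i\in S}\Big(\sum_{z\in Y}\bar h_{iz}\Big)^2\le(3p^2)^{\ell_0}\,5\epsilon Kk^2+(2p)^{\ell_0}kK^2=O(K^{-14}\lambda^2).
\]
Similarly, (\ref{etrunc}) gives $\E\,\E_{i\in S}\sum_{z\in Y}(h_{iz}-\bar h_{iz})=O(\epsilon\lambda)$. By the Cauchy--Schwarz inequality, $\E\,\E_{i\in S}|\sum_{z\in Y}h_{iz}|=O(K^{-7}\lambda)$. Hence
\begin{equation}\label{elp}
\Pp\Big(\E_{i\in S}\Big|\sum_{z\in Y}h_{iz}\Big|>c\lambda K^{-6}\Big)=O(1/K).
\end{equation}

For large $d$, some choice of anchors satisfies the event in (\ref{epz}) and avoids those in (\ref{elow}) and (\ref{elp}). For this choice, the uniform distribution on $Y$ is feasible in step 5 and has value at most $K^{-6}$. So the computed $\pi$ has value at most $K^{-6}+1/d\le K^{-5}$. Every $z\in Z$ has $b_z>1+1/K$, so $\beta>1+1/K$, whichever points $\pi$ uses. This proves (\ref{egoal}).
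\end{proof}

\subsection{Guarantees for exact recovery}

\begin{theorem}\label{tcore}
Suppose that (\ref{estand}) holds, that $d$ is large and that the inliers are regular. Whatever the outliers are, with probability at least $(2N)^{-\ell_0(\ell_0+3)}$ the trial reports a set with at least $k/2$ inliers or stores a balanced pair.
\end{theorem}
\begin{proof}
Consider a round that starts from a set with at least $3k/4$ inliers. With probability at least $1/2$, the conclusion of Lemma \ref{lsplit} holds. If it gives a reported set or a balanced pair, the trial has succeeded. Otherwise Lemma \ref{lanchor} applies to the terminal pair. The trial picks this pair, makes the draws of that lemma and continues, with probability at least $(2N)^{-1}(2N)^{-\ell_0}N^{-2}/2$.

So, with probability at least $(2N)^{-\ell_0-3}$, the round either succeeds or passes to a set that is $K$ times smaller and has lost $O(k/K)$ inliers. Over $\ell_0$ rounds such losses total less than $k/4$. The second outcome cannot occur $\ell_0$ times in a row, because $N/K^{\ell_0}<1$.
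\end{proof}

We now drop the standing hypothesis (\ref{estand}). Below, $E$ denotes a number that is at most an absolute constant times $C^2/\eta^4$.

\begin{theorem}[Arbitrary outliers]\label{tlist}
Fix $\eta\in(0,1]$ and $C\ge1$. Under Assumption \ref{ain}, let $m$ be an integer, large in terms of $\eta$ and $C$, with
\[
r<m\le n,\qquad N\le m^C,\qquad N_\cI\ge m^\eta\max\{r,N^{r/m}\}.
\]
With probability at least $1-\exp(-m^{\eta/3})$ over the $g_i$, the following holds for all choices of the adversary. With probability at least $n^{-1}N^{-E}$, a trial reports a set of data points whose span contains $\cU$ and has dimension less than $m$.
\end{theorem}
\begin{proof}
With probability $1/n$ the trial draws $d=\min\{m,\lceil rm^{\eta/2}\rceil\}$. Then $d>r$ and $d\ge m^{\eta/2}$, so $N\le d^{2C/\eta}$. Also $k\ge m^\eta r\ge d^{1+\eta/4}$.

Put $\kappa=r/d+\eta/(4C)$. Either $d=m$ or $r/d\le m^{-\eta/2}$, and in both cases $N^{r/d}\le2N^{r/m}$. Hence
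\[
d^{\eta/4}N^\kappa\le2m^{\eta/2}N^{r/m}\le k .
\]
As $k\le N$, this also shows that $\kappa<1$. Thus (\ref{estand}) holds with $\eta/4$ and $2C/\eta$ in place of $\eta$ and $C$, and then $\ell_0\le2+1600C/\eta^2$. The inliers are regular with probability at least $1-e^{-d/2}\ge1-\exp(-m^{\eta/3})$.

No pair is balanced. Indeed, the $r$ eigenvalues of $\Gamma$ sum to $1$, while
\[
\sqrt{r/(\kappa d)}+1/K\le\sqrt{1-\eta/(4C)}+1/K<1 .
\]
So Theorem \ref{tcore} gives a reported set with at least $k/2\ge r$ inliers. Its span contains $\cU$. Its rank is less than $d$ after projection, and hence also before it.
\end{proof}

\begin{theorem}[Exact identification]\label{texact}
Let Assumptions \ref{ain} and \ref{agp} hold.
\begin{itemize}
\item[(a)] Almost surely, if ROSA stops then $\hat\cU=\cU$ and $\hat\cI=\cI$.
\item[(b)] Fix $\eta\in(0,1]$ and $C\ge1$. Let $n$ be large in terms of $\eta$ and $C$, let $N\le n^C$, and let
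\[
N_\cI\ge n^\eta\max\{r,\ N^{r/n}\}.
\]
With probability at least $1-\exp(-n^{\eta/3})$ over the $g_i$, for all choices of the adversary, ROSA stops in expected time $N^{E}\operatorname{poly}(N,n)$.
\end{itemize}
In particular, under the conditions of (b), ROSA has ERP($\exp(-n^{\eta/3})$).
\end{theorem}
\begin{proof}
A reported set has $\rk T<d|T|/|S|\le\min\{d,|T|\}$. So the points $\mathbf m_i$, $i\in T$, are linearly dependent and have rank less than $n$. By Assumption \ref{agp}, $T$ has more than $r$ inliers. Any $r$ of these are a basis of $\cU$, so each lies in the span of the others.

The set $T$ has fewer than $n-r$ outliers, since its rank would otherwise be $n$. Together with $r$ inliers, these outliers are linearly independent. So none of them lies in the span of the other points of $T$, and $\hat\cU=\cU$. By Assumption \ref{agp} no outlier lies in $\cU$, which proves (a). Part (b) is Theorem \ref{tlist} with $m=n$.
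\end{proof}

\begin{remark}
Fix $\rho<1$ and let $r\le\rho n$. Theorem \ref{texact} covers every inverse polynomial fraction of inliers: if $N_\cI/N\ge n^{-c}$, then any polynomial $N\ge n^{(c+2)/(1-\rho)}$ satisfies its hypothesis. If instead $N$ is polynomial in $n$ and at most $r^{n/r}$, then $n^\eta r$ inliers suffice. This is within a factor $n^\eta$ of the number needed to span $\cU$.
\end{remark}

\subsection{Impact of noise on the algorithm}
Theorem \ref{tcore} does not require the inliers to lie in a proper subspace. It therefore applies to noisy inliers, and the information is then in the stored matrices.

\begin{theorem}\label{tnoise}
Fix $\eta,\kappa\in(0,1]$, $\theta\in(0,1)$ and $C\ge1$, and let $n$ be large in terms of these. Let the inliers be independent with law $\mathcal N(0,\Sigma_0+\sigma^2I)$, where $\sigma>0$ is arbitrary and $\Sigma_0\succeq0$ has rank at most $(1-\theta)^2\kappa n$. Suppose that $N\le n^C$ and $N_\cI\ge n^\eta\max\{n,N^\kappa\}$. Put $j=\lceil\theta^2\kappa n/25\rceil$. To each pair stored with $d=n$, associate the orthogonal complement $\mathcal V$ of the top $j$ right singular vectors of $AG$.

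With probability at least $1-e^{-n/2}$ over the inliers, the following holds for all outliers. With probability at least $n^{-1}N^{-E}$, a trial produces a subspace $\mathcal V$ such that
\[
\E\operatorname{dist}(\mathbf m,\mathcal V)^2\le4n\sigma^2/\theta,\qquad \mathbf m\sim\mathcal N(0,\Sigma_0+\sigma^2I).
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{tcore} with $r=d=n$ and $L=(\Sigma_0+\sigma^2I)^{1/2}$. A reported set has fewer than $n$ inliers, so we obtain a balanced pair. Put $R=AG/\|AGL\|_F$. Then $FF^T=R\Sigma_0R^T+\sigma^2RR^T$ has the eigenvalues of $\Gamma$. Each summand is at most $FF^T$ in the semidefinite order, so each obeys the bounds in the definition of a balanced pair.

By the rank bound, the first summand has trace at most $1-\theta+1/K$. So the second has trace at least $\theta/2$. Its $j$ largest eigenvalues sum to at most $\theta/4$, so its $j$th eigenvalue is at least $\theta/(4n)$. The projector $Q$ onto $\mathcal V^\perp$ thus satisfies $Q\preceq(4n\sigma^2/\theta)R^TR$. Therefore $\tr(QLL^T)\le(4n\sigma^2/\theta)\|RL\|_F^2=4n\sigma^2/\theta$.
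\end{proof}

\section{Comparison with existing guarantees}
Table \ref{tab} lists sufficient conditions for exact identification. We report no simulations, since the constants in our analysis put its range beyond experiment.

\begin{table}[h]
\caption{Number of inliers sufficient for exact identification}\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Method & Inliers & Outliers & Sufficient $N_\cI$\\
\midrule
$\ell_1$ minimization \cite{sc} & uniform & uniform & $r(N/n)^{cr/n}$, $c\approx371$\\
Hardt--Moitra \cite{hm}, Tyler \cite{zhang} & general position & general position & more than $(r/n)N$\\
Tensor powers, time $n^{O(t)}$ \cite{bcpv} & in the subspace & randomly perturbed & of order $(r/n)^tN$, for large $N$\\
ROSA, $N\le n^C$ & uniform or Gaussian & general position & $n^\eta\max\{r,N^{r/n}\}$\\
\bottomrule
\end{tabular}
\end{table}

For example, take $r=n/10$ and $N=n^{10}$. Condition (\ref{ehm}) asks for more than $n^{10}/10$ inliers, and Theorem \ref{texact} asks for $n^{1+\eta}$. The price is the assumption that the inliers are random, and a much larger polynomial running time.

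\section{Conclusion and future research}
The number of inliers suggested by the minimum angle for uniform outliers is, up to a factor $n^\eta$, also enough against adversarial outliers in general position, and no parameter has to be known. Three questions remain. First, can the running time be a small fixed polynomial? Second, does the result hold for all log-concave inlier laws? Lemma \ref{lanchor} uses Gaussian tails. Third, what is the best exponent? We prove no computational lower bound. For $r/n>1/2$ and uniform outliers, second moment statistics suggest that about $\sqrt N$ inliers are enough. We do not know whether this remains true against an adversary.

\appendices
\section{Proof of Lemma \ref{lreg}}\label{appreg}
The standard inequalities used here can be found in \cite{lt,versh}. Linear independence holds almost surely. By (\ref{estand}), $\sqrt{r/k}\le\delta^2$ and $\delta^2k\ge dK^{100}$.

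(a) Let $X$ be the $r\times k$ matrix with columns $g_i$. Let $D(X)$ be the supremum of the left side over $\|W\|_*+|t|\le1$. With independent random signs $\varepsilon_i$, symmetrization and contraction give
\[
\E D(X)\le4\,\E\Big\|\frac1k\sum_i\varepsilon_ig_ig_i^T\Big\|+\frac4{\sqrt k}=O(\sqrt{r/k})=O(\delta^2).
\]
The bound on the norm follows from Bernstein's inequality on a $1/4$-net of the sphere. If $X$ and $X'$ both have operator norm at most $3\sqrt k$, then
\[
\frac1k\sum_i|(g_i-g_i')^TW(g_i+g_i')|\le\frac1k\|X-X'\|_F\,\|W\|_F\,\|X+X'\|,
\]
so $|D(X)-D(X')|\le6\|X-X'\|_F/\sqrt k$. We have $\Pp(\|X\|>3\sqrt k)\le e^{-k/2}$. So the set of $X'$ with $\|X'\|\le3\sqrt k$ and $D(X')\le\delta/2$ has Gaussian measure at least $1/2$. Any $X$ with $\|X\|\le3\sqrt k$ and $D(X)>\delta$ is at distance at least $\delta\sqrt k/12$ from this set. By Gaussian isoperimetry, (a) fails with probability at most $e^{-k/2}+e^{-\delta^2k/288}$.

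(b) Intersections of two halfspaces in $\R^r$ have VC dimension $O(r)$. So the largest deviation has expectation $O(\sqrt{r/k})\le\delta/2$. By the bounded differences inequality, it exceeds $\delta$ with probability at most $e^{-\delta^2k/2}$.

(c) Put $s=\lceil dK^3\rceil$ and $\nu=\lfloor\sqrt d\rfloor$. We may assume that $\|g_i\|^2\le4d$ for all $i$, which fails with probability at most $ke^{-0.8d}$. Since $2s\le\delta k$, it is enough to show that no admissible $W$ has $s$ disjoint pairs with $|g_i^TWg_j|>1/K$. One then deletes a maximal family of disjoint such pairs.

Suppose that there are $s$ such pairs. We have $0\preceq\nu W\preceq I$ and $\tr(\nu W)=\nu$, so $\nu W$ is a convex combination of projectors of rank $\nu$. Hence, for suitable signs, some such projector $Q$ has $\sum\pm g_i^TQg_j>s\nu/K$, the sum being over the pairs. These projectors have a $1/(8Kd)$-net in operator norm of size $\exp(O(r\nu\log d))$. For some $Q$ in the net, the sum exceeds $s\nu/(2K)$.

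For fixed pairs, signs and $Q$, the sum consists of $s\nu$ independent products of two independent standard normal variables. Each product has moment generating function $(1-x^2)^{-1/2}\le e^{x^2}$ for $|x|\le1/2$. Taking $x=1/(4K)$ bounds the probability by $\exp(-s\nu/(16K^2))$. There are at most $(2N^2)^s$ choices of pairs and signs. Both $s\log N$ and $r\nu\log d$ are $o(s\nu/K^2)$, so the union bound is at most $e^{-d}$.

For large $d$, the failure probabilities sum to at most $e^{-d/2}$. \qed

\section{Proof of Lemma \ref{lanti}}\label{appanti}
The Carbery--Wright inequality \cite{cw} states that a nonzero polynomial $\psi$ of degree at most two satisfies $\Pp(|\psi(g)|\le x\,\E|\psi(g)|)\le c_0\sqrt x$ for all $x>0$, with an absolute constant $c_0$. Put $s=K^{-2}|\tr W|$. Since $\E|g^TWg|\ge|\tr W|$, we get $\Pp(|g^TWg|\le2s)=O(1/K)$.

The function
\[
\chi(x)=\Big(2-\frac{|x|}s\Big)_+=\frac{|x-2s|+|x+2s|-2|x|}{2s}
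\]
is at least $1$ on $[-s,s]$, at most $2$ everywhere, and zero outside $[-2s,2s]$. By Lemma \ref{lreg}(a), the fraction of inliers with $|g_i^TWg_i|\le s$ is at most
\[
\E\chi(g^TWg)+\frac{2\delta(\|W\|_*+s)}s\le O(1/K)+2\delta(3K^3+1)=O(1/K).
\]
Lemma \ref{lreg}(a) also gives $\E_{i\in\cI}\,g_i^T\Gamma g_i\le2$, so at most $2k/K$ inliers have $g_i^T\Gamma g_i>K$. Every other inlier satisfies $|g_i^TWg_i|>s\ge K^{-3}|\tr W|\,g_i^T\Gamma g_i$. \qed

\end{document}
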